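# Existence of $\mathcal L_1$ Filters for Arbitrarily Switching Input Gains: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of an $\mathcal L_1$ adaptive controller for a switched system starts from a filter that stabilizes the reference system. This paper determines when such a filter exists if the unknown input gain switches arbitrarily in a compact convex set. The ideal dynamics are assumed exponentially stable, and the known input matrix is assumed to have bounded variation per unit time. A linear time-invariant filter, of any order, exists if and only if finitely many rank-one feedback transformations, each followed by a convex hull, make the set positive definite up to a constant matrix factor. Each transformation contributes one first-order section to the filter, and the resulting closed loop can follow the ideal state arbitrarily closely. With one or two inputs, the condition says only that the set contains no singular matrix. With three or more inputs, some polytopes of nonsingular gains admit no linear time-invariant filter, and for others the least filter order is finite but arbitrarily large.

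*Keywords:* Adaptive control, Switching System, Uncertain Input Gain, Robust Stabilization.

## 1. Introduction

The moments produced by an aircraft's control effectors are never known exactly. They change with the flight condition and with failures, and the changes affect the coupling between channels as well as their gains. An $\mathcal L_1$ adaptive controller handles this uncertainty with a filter $D_0(s)/s$ placed in feedback around the unknown input gain $\omega$ (Hovakimyan and Cao, 2010). Its guarantees are conditional on one design step: the filter must stabilize a non-adaptive reference system.

Snyder et al. (2019) extended this architecture to switched systems, with and without a dwell time. They take the set $\Omega$ of input gains to be diagonally dominant, assume that a stabilizing filter has been found, and argue informally that a high bandwidth provides one. Snyder et al. (2021) use the same hypotheses, and Zhao et al. (2020) also assume diagonal dominance. These works leave open how much must be known about a switching input gain for a filter to exist.

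Related questions have a long history in robust control. Simultaneous stabilization of time-invariant plants with poles at zero is studied by Gündeş and Kabuli (1999). Static, dynamic and nonlinear feedback are compared for constant uncertainty by Shakouri et al. (2026) and Zeng et al. (2026). For time-varying uncertainty, Petersen (1985) and Blanchini and Megretski (1999) showed by example that nonlinear feedback can outperform linear feedback. Alves Lima et al. (2025) characterize stabilizability under arbitrary switching in discrete time, with controllers that are piecewise linear or use past modes. None of these results characterizes the switching gains that a linear time-invariant (LTI) compensator of unrestricted order can handle.

This paper gives such a characterization for every compact convex $\Omega$ (Theorem 9). The condition involves only algebraic operations on sets of $m\times m$ matrices, where $m$ is the number of inputs. It shows that whenever any LTI filter works, so does an integrator in parallel with real first-order sections of rank one. Under Assumptions 1 and 2 below, the condition is equivalent to stabilizability of the reference system, and it yields uniform transient bounds (Theorem 11). For $m\le2$ it reduces to nonsingularity (Corollary 10). For every $m\ge3$, nonsingularity is insufficient, and the required filter order has no bound in terms of $m$ (Theorem 13).

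## 2. Motivating Examples

Two examples show why bandwidth alone does not settle the question when there is no dwell time.

*Changes in Cross-Coupling*

With $D_0=k\mathbb I$, the filter loop is $\dot z=-k\omega(t)z$. Let $\Omega$ be the segment between
$$\omega_1=\begin{bmatrix}1/4&2\\-1/2&1/4\end{bmatrix},\qquad \omega_2=\begin{bmatrix}1/4&1/2\\-2&1/4\end{bmatrix}.$$
Every constant gain in $\Omega$ gives a stable loop. However, holding $\omega_1$ and then $\omega_2$ for a time $\pi/(2k)$ each multiplies $z$ by $-e^{-\pi/4}\operatorname{diag}(1/4,4)$. The switched loop is therefore unstable for every $k>0$. The choice $D_0=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ makes $\|z\|$ decay under every switching signal. Thus the failure of one filter at all bandwidths says little about other filters.

*Changes in the Input Matrix*

Consider the scalar plant $\dot x=-x+B(u+\theta x)$, for which the filter is driven by $u+\theta x$. Let $(B,\theta)$ alternate between $(1,-4)$ and $(3,4)$ for equal times. The averaged plant is $\dot x=3x+2u$, while the averaged filter input does not contain $x$. Sufficiently fast switching therefore destabilizes the reference system for every $D_0$, even though the input gain is known. For this reason we limit the variation of the input matrix. No such limit is placed on the uncertainties.

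In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_{\mathcal L_\infty}=\sup_{t\ge0}\|x(t)\|$. We write $\mathbb I$ for the identity, $e_i$ for the coordinate vectors, $\dagger$ for the pseudoinverse and $\operatorname{conv}$ for the convex hull. A scalar matrix is a multiple of $\mathbb I$. Exponential stability is always uniform over initial times and over the allowed signals.

## 3. $\mathcal L_1$ Adaptive Control for Arbitrarily Switching Input Gains

### 3.1 Problem Formulation

Consider
$$\dot x=A_px+B_p\big(\omega(t)u+\theta^\top(t)x+\sigma(t)\big),\qquad x(0)=x_0,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $p$ is a known piecewise constant signal from a nonempty class $\mathcal P$. For a bounded, piecewise continuous command $r$, the ideal system is
$$\dot x_{\rm id}=A_px_{\rm id}+B_pk_pr,\qquad x_{\rm id}(0)=x_0.\tag{2}$$

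**Assumption 1.** The gain $\omega(t)$ is an arbitrary piecewise constant function with values in a nonempty compact convex set $\Omega\subset\mathbb R^{m\times m}$. The functions $\theta$ and $\sigma$ are arbitrary piecewise continuous functions with $\|\theta(t)\|\le D_\theta$ and $\|\sigma(t)\|\le D_\sigma$.

**Assumption 2.** The matrices $A_p,B_p,k_p$ are uniformly bounded, and $B_p$ has full column rank. The system $\dot x=A_px$ is exponentially stable over $\mathcal P$. The total variation of $B_p$ on intervals of unit length is uniformly bounded over $\mathcal P$.

The last requirement holds if $p$ has a dwell time or an average dwell time. It also holds for arbitrary switching if $B_p$ is constant.

For a proper real rational $m\times m$ matrix $D_0(s)$, the reference system is
$$\begin{aligned}
\dot x_{\rm ref}&=A_px_{\rm ref}+B_p(\mu_{\rm ref}+k_pr),\qquad x_{\rm ref}(0)=x_0,\\
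\mu_{\rm ref}&=\omega u_{\rm ref}+\theta^\top x_{\rm ref}+\sigma-k_pr,\\
u_{\rm ref}(s)&=-F(s)\mu_{\rm ref}(s),\qquad F(s)\triangleq D_0(s)/s .
\end{aligned}\tag{3}$$
As in Snyder et al. (2019), the filter does not depend on the mode. Let $(A_f,B_f,C_f,D_f)$ be a minimal realization of $D_0$ with $n_f$ states. We realize $F$ as $\dot\xi=\mathsf A\xi+\mathsf B\mu$, $u=-\mathsf C\xi$, where
$$\mathsf A=\begin{bmatrix}0&0\\B_f&A_f\end{bmatrix},\qquad \mathsf B=\begin{bmatrix}\mathbb I\\0\end{bmatrix},\qquad \mathsf C=\begin{bmatrix}D_f&C_f\end{bmatrix}.\tag{4}$$
Note that $\mathsf B^\top\mathsf A=0$ and $\mathsf B^\top\mathsf B=\mathbb I$. The realization is minimal if $D_0(0)$ is finite and invertible.

**Definition 3.** The filter $D_0$ is *admissible* for $\Omega$ if
$$\dot\xi=X(\omega(t))\xi,\qquad X(\omega)\triangleq\mathsf A-\mathsf B\omega\mathsf C,\tag{5}$$
is exponentially stable under arbitrary switching in $\Omega$.

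When $\theta$, $\sigma$ and $r$ vanish, the filter state in (3) obeys (5). Admissibility is therefore necessary for exponential stability of the reference system.

To state the existence condition, define
$$\Phi_R(T)\triangleq T(\mathbb I+RT)^{-1}=T-TR(\mathbb I+TR)^{-1}T.\tag{6}$$
This is the gain obtained by closing the static feedback $R$ around $T$. Where defined, $\Phi_R\circ\Phi_Q=\Phi_{Q+R}$.

**Definition 4.** The set $\Omega$ is *reducible* if there are matrices $R_1,\dots,R_N$ of rank at most one, with $N\ge0$, and a matrix $K$ with the following properties. In the recursion
$$\Omega_0=\Omega,\qquad \Omega_j=\operatorname{conv}\Phi_{R_j}(\Omega_{j-1}),\tag{7}$$
the *pivot* $\det(\mathbb I+R_jT)$ is nonzero for all $T\in\Omega_{j-1}$, and
$$TK+(TK)^\top>0\qquad\forall\,T\in\Omega_N.\tag{8}$$

Each $\Omega_j$ is compact and convex, so each pivot has constant sign.

**Remark 5.** For a polytope with rational vertices and a fixed $N$, Carathéodory's theorem turns Definition 4 into a first-order sentence over the reals. It is then decidable by quantifier elimination. In contrast, a direct stability test for even one switched system may require polynomial Lyapunov functions of arbitrarily high degree (Mason et al., 2006).

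### 3.2 $\mathcal L_1$ Adaptive Control Architecture

A reduction of $\Omega$ defines the filter
$$D_0(s)=K+\sum_{j=1}^N\frac{s}{1+\rho_js}R_j.\tag{9}$$
Here $\rho_j$ has the sign of the $j$th pivot, and $|\rho_N|,\dots,|\rho_1|$ are chosen sufficiently small in that order.

We use a variant of the piecewise constant adaptive law of Hovakimyan and Cao (2010) and Snyder et al. (2021). The predictor is
$$\dot{\hat x}=A_px+B_p(u+\hat\eta),\qquad\hat x(0)=x_0.\tag{10}$$
With $\tilde x\triangleq\hat x-x$ and a sampling time $T_s$, the estimate is
$$\hat\eta(t)=-\frac{\tilde z(jT_s)}{T_s}\ \text{ on }[jT_s,(j+1)T_s),\qquad \tilde z(t)\triangleq\int_0^tB_p^\dagger\,d\tilde x.\tag{11}$$
The integral is a finite sum of weighted increments of $\tilde x$, so no derivative is measured. For a bandwidth $k>0$, the control law is
$$\dot\xi=k\big(\mathsf A\xi+\mathsf B(u+\hat\eta-k_pr)\big),\qquad u=-\mathsf C\xi,\qquad\xi(0)=0.\tag{12}$$
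It corresponds to the scaled filter $kD_0(s/k)$.

### 3.3 Analysis of the Filter

We first show that one fast filter state implements one step of (7). In a singularly perturbed switched system, switching on the fast time scale can destabilize the slow motion (Chitour et al., 2022). The rank-one condition makes the fast state scalar, which allows this effect to be controlled. The proof adds a corrector to a Lyapunov function, in the manner of the perturbed test function method (Evans, 1989).

Let $(\mathsf A,\mathsf B,\mathsf C)$ be any realization of a strictly proper filter. A *certificate on $\Omega$* is a positive definite $C^1$ function $V$, positively homogeneous of degree four, such that $\nabla V(\xi)^\top X(\omega)\xi<0$ for all $\xi\ne0$ and $\omega\in\Omega$. By homogeneity and compactness, a certificate implies exponential stability.

**Lemma 6.** *Let $R=ab^\top$, and suppose that $\pi(\omega)\triangleq1+b^\top\omega a\neq0$ on $\Omega$. If $(\mathsf A,\mathsf B,\mathsf C)$ has a certificate on $\operatorname{conv}\Phi_R(\Omega)$, then the filter*
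$$\dot\xi=\mathsf A\xi+\mathsf B\mu,\qquad\rho\dot q=-q+b^\top\mu,\qquad u=-\mathsf C\xi-aq$$
*has a certificate on $\Omega$ for all sufficiently small $\rho$ with the sign of $\pi$.*

**Proof.** Let $V$ be the given certificate. In closed loop $\mu=-\omega(\mathsf C\xi+aq)$. Define
$$f\triangleq-q+b^\top\mu,\qquad h\triangleq\nabla V(\xi)^\top(\mathsf A\xi+\mathsf B\mu).$$
Fix $(\xi,q)\ne0$. If $f=0$, then $\mu=-\omega(\mathsf C\xi+R\mu)$, that is, $\mu=-\Phi_R(\omega)\mathsf C\xi$. In that case $\xi\neq0$, since otherwise $q=b^\top\mu=0$. Hence $f=0$ implies $h<0$.

Both $f$ and $h$ are affine in $\omega$. Thus $\{(f,h):\omega\in\Omega\}$ is a compact convex set that misses the half-line $\{0\}\times[0,\infty)$. Strict separation gives $\alpha f+\beta h<0$ on $\Omega$ for some $\alpha$ and some $\beta\ge0$. By compactness we may take $\beta>0$. There is therefore a number $g$ such that
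$$h+gf<0\qquad\forall\,\omega\in\Omega.\tag{13}$$
This condition is open in $(\xi,q)$ and convex in $g$. A partition of unity gives a smooth function $g(\xi,q)$ satisfying it on the unit sphere. Extend $g$ with positive homogeneity of degree three. Then $g$ is $C^1$, and (13) holds for all $(\xi,q)\ne0$.

Let
$$G(\xi,q)\triangleq\int_0^qg(\xi,q')\,dq',\qquad W\triangleq V+\rho G.$$
The function $W$ is $C^1$ and homogeneous of degree four, and
$$\dot W=h+gf+\rho\,\nabla_\xi G^\top(\mathsf A\xi+\mathsf B\mu).$$
For small $|\rho|$ this is negative on the unit sphere for all $\omega\in\Omega$.

It remains to check positivity. At $\xi=0$ we have $h=0$ and $f=-\pi q$, so (13) gives $\pi q\,g(0,q)>0$ for $q\neq0$. Hence $\rho G>0$ on a neighborhood of the points $(0,\pm1)$ that does not depend on $|\rho|$. On the rest of the sphere, $V$ is bounded away from zero. Thus $W$ is positive definite for small $|\rho|$. $\square$

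For the converse, suppose that $D_0$ is admissible with decay rate $2\gamma>0$, and use the realization (4). We take the standard Lyapunov norm $\|\xi(0)\|_*\triangleq\sup e^{2\gamma t}\|\xi(t)\|$, where the supremum is over $t\geq 0$ and all switching signals in (5); see Molchanov and Pyatnitskiy (1989). In the induced norm, $\|e^{tX(\omega)}\|_*\le e^{-2\gamma t}$. Taking Laplace transforms,
$$\|(\tau\mathbb I-X(\omega))^{-1}\|_*\le\frac1{\tau+2\gamma},\qquad\tau\ge0,\ \omega\in\Omega.\tag{14}$$

For a diagonal $\Lambda$ with $\Lambda-\mathsf A$ invertible, define
$$N_\Lambda\triangleq(\Lambda-\mathsf A)^{-1},\qquad F_\Lambda\triangleq\mathsf CN_\Lambda\mathsf B,\qquad J_\Lambda(T)\triangleq N_\Lambda-N_\Lambda\mathsf BT\mathsf CN_\Lambda.$$
The map $J_\Lambda$ is affine. The determinant and inversion lemmas give
$$\begin{aligned}\det(\Lambda-X(\omega))&=\det(\Lambda-\mathsf A)\det(\mathbb I+F_\Lambda\omega),\\ (\Lambda-X(\omega))^{-1}&=J_\Lambda\big(\Phi_{F_\Lambda}(\omega)\big).\end{aligned}\tag{15}$$
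For $\Lambda=\tau\mathbb I$ we write $N_\tau$ and $J_\tau$. Then $F_\Lambda=F(\tau)$ and $\mathsf B^\top N_\tau=\mathsf B^\top/\tau$, so
$$\tau\mathsf B^\top J_\tau(T)=\mathsf B^\top-T\mathsf CN_\tau,\qquad\tau\mathsf B^\top J_\tau(T)\mathsf B=\mathbb I-TF(\tau).\tag{16}$$

**Lemma 7.** *Let $D_0$ be admissible, and suppose that $\tau>0$ is not a pole of $D_0$. Then $\Phi_{F(\tau)}$ is defined on $\Omega$, and $\operatorname{conv}\Phi_{F(\tau)}(\Omega)$ contains no singular matrix. Moreover, $\|F(\tau)\|\to\infty$ as $\tau\to0^+$.*

**Proof.** The map is defined by (14) and (15). Since $J_\tau$ is affine, $\|J_\tau(T)\|_*\le1/(\tau+2\gamma)$ on the whole convex hull. If $w^\top T=0$ with $w\neq0$, then (16) shows that $w^\top\mathsf B^\top$ is a left eigenvector of $J_\tau(T)$ with eigenvalue $1/\tau$. This contradicts the norm bound. Finally, (16) with $T=\Phi_{F(\tau)}(\omega)$ gives $(\mathbb I+\omega F(\tau))^{-1}=O(\tau)$. $\square$

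We now extract a reduction from the filter by lowering $\Lambda$ one diagonal entry at a time. Each convex hull introduces an error, and the main point is that these errors do not accumulate.

**Lemma 8.** *If $D_0$ is admissible, then $\Omega$ is reducible. If $D_0$ is also stable, all pivots can be taken positive.*

**Proof.** Let $\nu=m+n_f$ and $M=2/\gamma$. Choose $\tau_*>0$ so small that $\|J\|_*\le M$ implies $2\tau_*\|\mathsf B^\top J\mathsf B\|<1$.

*Step 1: initial steps.* Take $\tau_0>2\tau_*$ large, beyond all real eigenvalues of $\mathsf A$. Let $R_j=F(\tau_0)e_je_j^\top$ for $j=1,\dots,m$. These matrices are $O(1/\tau_0)$, so their pivots are positive. Since $\Omega$ is convex, $\Omega_m$ lies within $O(1/\tau_0)$ of $\Omega$.

Every $T\in\Omega_m$ equals $\Phi_{F(\tau_0)}(\omega')$, where $\omega'=\Phi_{-F(\tau_0)}(T)$ is also within $O(1/\tau_0)$ of $\Omega$. For large $\tau_0$, therefore, $\|X(\omega')-X(\omega)\|_*\le\gamma$ for some $\omega\in\Omega$. By (14) and (15),
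$$\|J_{\tau_0}(T)\|_*\le\frac1{\tau_0+\gamma}\qquad\forall\,T\in\Omega_m.\tag{17}$$
Fix such a $\tau_0$.

*Step 2: the remaining steps.* Start from $\Lambda=\tau_0\mathbb I$. A *sweep* consists of the $\nu$ updates $\Lambda'=\Lambda-hE_l$, where $E_l=e_le_l^\top$ and $l=1,\dots,\nu$. We perform $L$ sweeps with $h=(\tau_0-\tau_*)/L$, where $L$ is large.

If $D_0$ is stable, then $\det(\tau\mathbb I-\mathsf A)>0$ on $[\tau_*,\tau_0]$. For large $L$, every $\det(\Lambda-\mathsf A)$ encountered is then positive. In general, these finitely many determinants are polynomials in $h$ that do not vanish at $h=0$, and we decrease $h$ slightly to make them nonzero. In both cases the final $\Lambda$ is $\tau\mathbb I$ with $\tau\in[\tau_*,2\tau_*]$.

To each update we associate
$$R=F_{\Lambda'}-F_\Lambda=h\,\mathsf CN_{\Lambda'}E_lN_\Lambda\mathsf B,$$
which has rank at most one. Writing $J=J_\Lambda(T)$, we have
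$$\begin{aligned}\det(\Lambda'-\mathsf A)\det(\mathbb I+RT)&=\det(\Lambda-\mathsf A)\det(\mathbb I-hJE_l),\\ J_{\Lambda'}(\Phi_R(T))&=(\mathbb I-hJE_l)^{-1}J.\end{aligned}\tag{18}$$
Indeed, (15) gives both identities for $T=\Phi_{F_\Lambda}(\omega)$ with $\omega$ any small matrix. Such $T$ fill a neighborhood of zero, and the identities are rational in $T$.

Since $J_\Lambda$ is affine, the set $\mathcal J=J_\Lambda(\Omega_j)$ evolves by
$$\mathcal J\mapsto\operatorname{conv}\{(\mathbb I-hJE_l)^{-1}J:J\in\mathcal J\}.$$
If $\|J\|_*\le M+1$ throughout and $h$ is small, then (18) shows that every pivot is nonzero, and positive when $D_0$ is stable.

*Step 3: one sweep.* For $\epsilon\in(0,1]$, let
$$\Psi(J)\triangleq\|J\|_*+\epsilon\|J\|_F^2.$$
Suppose that $\Psi\le\varphi\le M$ on $\mathcal J$ at the start of a sweep. For small $h$, all matrices in that sweep have norm at most $M+1$. The constants below do not depend on $\epsilon$, on $h$ or on the sweep.

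A matrix $J^{(\nu)}$ obtained at the end of the sweep comes from a finite tree of convex combinations. Choose a branch at random according to the weights. This gives random matrices with $J^{(0)}\in\mathcal J$ and
$$J^{(l)}=\mathbb E\big[J^{(l-1)}+hJ^{(l-1)}E_lJ^{(l-1)}\,\big|\,\mathcal F_l\big]+O(h^2),$$
where the $\sigma$-algebras $\mathcal F_l$ decrease and $\mathcal F_\nu$ is trivial. In particular, $J^{(l)}=\mathbb E[J^{(0)}|\mathcal F_l]+O(h)$.

Let $\bar J=\mathbb EJ^{(0)}$ and $\mathcal V=\mathbb E\|J^{(0)}-\bar J\|_F^2$. Conditional expectation preserves the mean and does not increase the variance, so
$$\mathbb E\big[J^{(l-1)}E_lJ^{(l-1)}\big]=\bar JE_l\bar J+O(\mathcal V+h).$$
Summing over $l$ and using $\sum_lE_l=\mathbb I$,
$$J^{(\nu)}=\bar J+h\bar J^2+O(h\mathcal V+h^2).$$
Convexity of the norm and the identity $\|\bar J\|_F^2=\mathbb E\|J^{(0)}\|_F^2-\mathcal V$ give $\Psi(\bar J)\le\varphi-\epsilon\mathcal V$. Hence, for some $C\ge1$,
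$$\Psi(J^{(\nu)})\le\varphi-\epsilon\mathcal V+h\varphi^2+C(\epsilon h+h\mathcal V+h^2).$$
If $Ch\le\epsilon$, the variance terms have a nonpositive sum, and
$$\Psi(J^{(\nu)})\le\varphi+h(\varphi^2+2C\epsilon).\tag{19}$$

*Step 4: conclusion.* Let $\varphi(t)$ solve
$$\dot\varphi=\varphi^2+2C\epsilon,\qquad\varphi(0)=\frac1{\tau_0+\gamma}+C\epsilon.$$
By (17), $\varphi(0)$ bounds $\Psi$ initially if $C$ is large enough. For $\epsilon=0$ we have $\varphi(\tau_0)=1/\gamma$. We can therefore fix $\epsilon>0$ such that $\varphi\le M$ on $[0,\tau_0]$, and then take $L$ large. The function $\varphi$ is convex, so (19) and induction give $\Psi\le\varphi(ih)\le M$ after $i$ sweeps.

All steps are thus well defined. On the final set, (16) and the choice of $\tau_*$ give $\|\mathbb I-TF(\tau)\|<1$. This implies (8) with $K=F(\tau)$. $\square$

**Theorem 9.** *Let $\Omega\subset\mathbb R^{m\times m}$ be nonempty, compact and convex. An admissible $D_0$ exists if and only if $\Omega$ is reducible. A stable admissible $D_0$ exists if and only if $\Omega$ is reducible with positive pivots. A reduction with $N$ steps gives an admissible filter of the form (9), with $n_f\le N$.*

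**Proof.** Necessity is Lemma 8. For sufficiency, (8) shows that $\|\xi\|^4$ is a certificate on $\Omega_N$ for the filter $\dot\xi=\mu$, $u=-K\xi$. Apply Lemma 6 with $R_N,\dots,R_1$ in turn. This gives a certificate on $\Omega$ for a realization of
$$F(s)=\frac Ks+\sum_{j=1}^N\frac{R_j}{1+\rho_js}.$$
The controllable and unobservable subspaces of this realization are invariant under all closed-loop matrices, so exponential stability passes to a minimal realization. By (8), $D_0(0)=K$ is invertible, and (4) is minimal. Thus (9) is admissible. If all pivots are positive, then all $\rho_j>0$ and $D_0$ is stable. $\square$

**Corollary 10.** *For $m\le2$, an admissible filter exists if and only if $\Omega$ contains no singular matrix. It can then be chosen stable with $n_f\le1$.*

**Proof.** If $w^\top\omega=0$, then $w^\top\mathsf B^\top X(\omega)=0$. Nonsingularity is therefore necessary for every $m$. For $m=1$, take $N=0$ and $K=\pm1$.

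For $m=2$, the compact convex set $\Omega e_1$ misses the origin, so $b^\top\omega e_1>0$ on $\Omega$ for some $b$. Since $\det\omega$ has constant sign, we can choose $P$ with first row $b^\top$ and $\det(P\omega)>0$ on $\Omega$. Let $R_1=\alpha e_1b^\top$ with $\alpha>0$. Its pivot is positive, and $T=\Phi_{R_1}(\omega)$ satisfies
$$(PT)^{-1}=(P\omega)^{-1}+\alpha e_1e_1^\top.$$
The $(2,2)$ entry is $b^\top\omega e_1/\det(P\omega)>0$. For large $\alpha$, the symmetric part of $(PT)^{-1}$, and hence that of $PT$, is positive definite for all $\omega\in\Omega$. The latter property passes to the convex hull, and (8) holds with $K=P^{-\top}$. $\square$

### 3.4 Analysis of the $\mathcal L_1$ Controller

The passage from an admissible filter to performance bounds follows the usual small-gain argument of $\mathcal L_1$ theory.

**Theorem 11.** *Under Assumptions 1 and 2, some proper rational $D_0$ makes the reference system (3) exponentially stable if and only if $\Omega$ is reducible.*

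*Moreover, for each admissible $D_0$ there are $k_0,c_0,C>0$ with the following property. If $k\ge k_0$ and $kT_s\le c_0$, then the reference system with filter $kD_0(s/k)$ is exponentially stable, and the closed loop (1), (10)–(12) satisfies*
$$\begin{aligned}\|x-x_{\rm id}\|_{\mathcal L_\infty}&\le C\beta/k,&\|u\|_{\mathcal L_\infty}&\le C\beta,\\ \|x-x_{\rm ref}\|_{\mathcal L_\infty}&\le CT_s\beta,&\|u-u_{\rm ref}\|_{\mathcal L_\infty}&\le CkT_s\beta,\end{aligned}$$
*where $\beta\triangleq\|x_0\|+\|r\|_{\mathcal L_\infty}+\|\sigma\|_{\mathcal L_\infty}$.*

**Proof.** By Theorem 9 and the observation after Definition 3, it suffices to prove the second part. Let $\|\cdot\|_t$ be the supremum norm on $[0,t]$. The constants $C$ do not depend on $t$, $k$, $T_s$ or the signals.

With $\eta\triangleq(\omega-\mathbb I)u+\theta^\top x+\sigma$, we have $\dot{\tilde z}=\hat\eta-\eta$. For $t=(j+\vartheta)T_s$ with $\vartheta\in[0,1]$, (11) gives
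$$\tilde z(t)=(1-\vartheta)\tilde z(jT_s)-\int_{jT_s}^t\eta\,dt'.$$
Hence $\|\tilde z\|_t\le T_s\|\eta\|_t$.

Let $\zeta\triangleq\xi-k\mathsf B\tilde z$, $e\triangleq x-x_{\rm id}$ and $d\triangleq\theta^\top x+\sigma-k_pr$. Then $\mathsf B^\top\dot\zeta=k(\omega u+d)$, and
$$\begin{aligned}\dot\zeta&=k\big(X(\omega)\zeta+\mathsf Bd+kX(\omega)\mathsf B\tilde z\big),\\ \dot e&=A_pe+k^{-1}B_p\mathsf B^\top\dot\zeta,\qquad u=-\mathsf C(\zeta+k\mathsf B\tilde z).\end{aligned}\tag{20}$$
Let $U(t,t')$ be the transition matrix of $A_p$. By Assumption 2, the function $t'\mapsto U(t,t')B_{p(t')}$ has uniformly bounded variation on $[0,t]$. Integration by parts for $e$, and admissibility for $\zeta$, give
$$\|e\|_t\le\frac Ck\|\zeta\|_t,\qquad\|\zeta\|_t+\|u\|_t\le C\big(\|d\|_t+k\|\tilde z\|_t\big).\tag{21}$$
We also have $\|d\|_t\le C(\beta+\|e\|_t)$ and $\|\tilde z\|_t\le CT_s(\beta+\|e\|_t+\|u\|_t)$. If $1/k$ and $kT_s$ are small, these inequalities imply
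$$\|\zeta\|_t+\|u\|_t\le C\beta,\qquad\|e\|_t\le C\beta/k,\qquad\|\tilde z\|_t\le CT_s\beta.$$

The reference system is (20) with $\tilde z=0$. Its difference from the adaptive system therefore satisfies (21) with $e$ replaced by $x-x_{\rm ref}$ and $d$ by $\theta^\top(x-x_{\rm ref})$. For large $k$ this gives $\|x-x_{\rm ref}\|_t\le C\|\tilde z\|_t$ and $\|u-u_{\rm ref}\|_t\le Ck\|\tilde z\|_t$, which are the last two bounds.

Finally, set $r$, $\sigma$ and $\tilde z$ to zero, and allow any initial state at any time $t_0$. Weight the norms by $\exp(\lambda(t-t_0))$, where $\lambda>0$ is below the decay rates of (2) and (5). For $k\ge1$, the estimates (21) still hold, with an added term proportional to the initial state. The same argument bounds the weighted state, which proves exponential stability. $\square$

Reducibility is thus exactly the prior knowledge of a switching input gain that this architecture needs. Strict row diagonal dominance with a positive diagonal is a special case, since $\max_i|\xi_i|$ then decays exponentially for $D_0=\mathbb I$.

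## 4. Results for Three or More Inputs

We now show that Corollary 10 fails in two ways for $m\ge3$. By Lemma 7, the curve $\tau\mapsto F(\tau)$ must travel from zero to infinity while avoiding every $R$ for which $\operatorname{conv}\Phi_R(\Omega)$ contains a singular matrix. We construct polytopes that place such obstacles where we choose.

A *site* $(v,S,a,b)$ consists of a unit vector $v$, a symmetric matrix $0\le S\le\mathbb I$ with kernel $\mathbb Rv$, and vectors $a,b\perp v$. Its *level function* is
$$g(R)\triangleq a^\top R(\mathbb I+SR)^{-1}b,\qquad g(\infty)\triangleq\lim_{\alpha\to\infty}g(\alpha\mathbb I)=a^\top S^\dagger b.$$
It is defined for symmetric $R\ge0$ and on the ball $\mathcal R\triangleq\{R:\|R\|\le1/2\}$. Let $Y$ be the compression of $R$ to $v^\perp$. Restricting $S$ to $v^\perp$, we have
$$g(R)=a^\top Y(\mathbb I+SY)^{-1}b.\tag{22}$$

**Lemma 12.** *Consider finitely many sites with $g_i(\infty)<1$, and a compact set $\mathcal K\subset\mathcal R$ on which $\max_ig_i>1$. There is a polytope $\Omega$ such that:*

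*(a) every $\omega\in\Omega$ has all its eigenvalues in the open right half-plane;*

*(b) $\operatorname{conv}\Phi_R(\Omega)$ contains a singular matrix for every $R\in\mathcal K$.*

*Suppose in addition that there is a $C^1$ curve of symmetric matrices $\Gamma(\alpha)$, $\alpha\ge0$, with $\Gamma(0)=0$, $\Gamma'\ge0$, $\Gamma(\alpha)=\alpha\mathbb I$ for large $\alpha$, and $g_i(\Gamma(\alpha))<1$ for all $i$ and $\alpha$. Then one can also require that:*

*(c) $\Omega$ is reducible with positive pivots.*

The proof is in Appendix A.

**Theorem 13.** *Let $m\ge3$.*

*(i) There is a polytope $\Omega\subset\mathbb R^{m\times m}$ for which no proper rational $D_0$, stable or unstable, is admissible.*

*(ii) For every integer $\ell\ge1$ there is a polytope $\Omega\subset\mathbb R^{m\times m}$ that has a stable admissible filter, but for which every admissible filter has $n_f\ge\ell$.*

*In both cases, all matrices in $\Omega$ have their eigenvalues in the open right half-plane.*

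**Proof.** If $D_0$ is admissible, then $F(\infty)=0$, and $F$ is unbounded on $(0,\infty)$ by Lemma 7. Hence there is $\tau_1>0$ such that $F$ is continuous on $[\tau_1,\infty)$, takes values in $\mathcal R$ there, and has $\|F(\tau_1)\|=1/2$. For a polytope from Lemma 12, Lemma 7 gives
$$F(\tau)\notin\mathcal K\qquad\forall\,\tau\ge\tau_1.\tag{23}$$

*(i)* Let $\mathcal K=\{R:\|R\|=1/2\}$, and fix $R\in\mathcal K$. Since $m\ge3$, there is a coordinate vector $v$ for which the compression $Y$ is nonzero. Since $\dim v^\perp\ge2$, we can choose $S$ so that $SY$ is not scalar on $v^\perp$. Then $(\mathbb I+SY)^{-1}$ is not scalar, so there are orthogonal vectors $a',b\in v^\perp$ with $a'^\top(\mathbb I+SY)^{-1}b=-2$.

Put $a=Sa'$. Then $g(\infty)=a'^\top b=0$, and (22) gives $g(R)=2$. By compactness, finitely many such sites have $\max_ig_i>1$ on $\mathcal K$. For the resulting polytope, an admissible filter would violate (23) at $\tau_1$.

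*(ii)* Fix $0<\alpha_0<\dots<\alpha_\ell<1/4$, and let $\delta>0$ be small. We use three families of sites.

The first family confines the curve to a tube around the scalar matrices. Take $v\in\{e_1,e_2,e_3\}$ and $S=\mathbb I-vv^\top$. For all distinct $e_i,e_j\perp v$, take
$$(a,b)=(\pm\delta^{-2}e_i,\ e_j)\qquad\text{and}\qquad(a,b)=\big(\pm\delta^{-2}(e_i+e_j),\ e_i-e_j\big).$$
Here $g(R)=-a^\top(\mathbb I+Y)^{-1}b$, which vanishes on scalar matrices and at $\infty$. Suppose that $R\in\mathcal R$ and that all these levels are at most $2$. Then each $(\mathbb I+Y)^{-1}$, and hence each $Y$, is within $O(\delta^2)$ of a scalar matrix. Every pair of coordinates occurs in one of the three compressions, so
$$R=\alpha\mathbb I+O(\delta^2),\qquad\alpha=\operatorname{tr}R/m.\tag{24}$$

The second family is one site that closes the negative half of the tube. Take $v=e_3$, $S=\mathbb I-vv^\top$, $b=e_1$ and $a=-6e_1$. Then $g(\alpha\mathbb I)=-6\alpha/(1+\alpha)$. This is nonpositive on $[0,\infty]$ and equals $2$ at $\alpha=-1/4$.

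The third family forces oscillation. For $j=0,\dots,\ell$, take
$$v=e_3,\qquad w=\frac{e_1-(-1)^je_2}{\sqrt2},\qquad S=\mathbb I-vv^\top-\tfrac12ww^\top,$$
$$a=(\mathbb I+\alpha_jS)e_1,\qquad b=(-1)^j(\mathbb I+\alpha_jS)e_2.$$
The differential of $g$ at $R$ is $E\mapsto a^\top(\mathbb I+RS)^{-1}E(\mathbb I+SR)^{-1}b$. At $\alpha_j\mathbb I$ it equals $(-1)^jE_{12}$. Along the scalar ray,
$$\frac d{d\alpha}g(\alpha\mathbb I)=\frac12\left[\Big(\frac{1+\alpha_j}{1+\alpha}\Big)^2-\Big(\frac{2+\alpha_j}{2+\alpha}\Big)^2\right].$$
Thus $g(\alpha\mathbb I)$ increases strictly to a maximum $M_j>0$ at $\alpha_j$ and then decreases strictly. Multiply $a$ by $(1+\delta^3)/M_j$, and call the new level function $g_j$. For small $\delta$ we have $g_j(\infty)<1$. If $E=O(\delta^2)$, then
$$g_j(\alpha_j\mathbb I+E)=1+\delta^3+(-1)^jE_{12}/M_j+O(\delta^4).\tag{25}$$

Next we exhibit a curve that passes all the sites. Let $\phi$ be smooth with compact support in $(0,1)$ and with $\phi(\alpha_j)=-2(-1)^jM_j$. Set
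$$\Gamma(\alpha)=\alpha\mathbb I+\delta^3\phi(\alpha)(e_1e_2^\top+e_2e_1^\top).$$
For small $\delta$ we have $\Gamma'>0$, and the levels of the first two families are at most $O(\delta)$ on $\Gamma$. At $\alpha_j$, the term containing $\phi$ changes $g_j$ by $-2\delta^3+O(\delta^6)$. By continuity of the differential, $g_j(\Gamma(\alpha))\le1-\delta^3/2+O(\delta^6)$ on a fixed neighborhood of $\alpha_j$. Outside that neighborhood, $g_j(\Gamma(\alpha))$ stays below $1$ by a fixed margin.

Lemma 12 therefore applies with $\Gamma$ and with the set $\mathcal K$ of all $R\in\mathcal R$ at which some level is at least $1+\delta^3/2$. By Theorem 9, the resulting polytope has a stable admissible filter.

Now let $D_0$ be any admissible filter for this polytope. By (23) and (24), $F(\tau)=\alpha(\tau)\mathbb I+O(\delta^2)$ on $[\tau_1,\infty)$, where $\alpha$ is continuous, $\alpha(\infty)=0$ and $|\alpha(\tau_1)|=1/2+O(\delta^2)$. The second family excludes the value $-1/4$. Hence $\alpha(\tau)$ reaches $\alpha_0,\dots,\alpha_\ell$ in order as $\tau$ decreases.

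At the $j$th of these points, (23) and (25) give $(-1)^jF_{12}(\tau)<0$. The $(1,2)$ entry of $D_0$ is therefore nonzero and has at least $\ell$ zeros. Its numerator has degree at most $n_f$, so $n_f\ge\ell$. $\square$

**Remark 14.** The obstruction in (i) disappears if a dwell time is imposed or nonlinear feedback is allowed. By compactness, $\|e^{-\omega t}\|\le Ce^{-ct}$ on $\Omega$. Thus $D_0=k\mathbb I$ stabilizes (5) for any given positive dwell time once $k$ is large. Also, let $\psi(z)$ be the point of least norm in $\{\omega^\top z:\omega\in\Omega\}$. Then $z^\top\omega\psi(z)\ge\|\psi(z)\|^2\ge c\|z\|^2$. The law $u=-\psi(z)$, which is of the classical min-max type (Gutman, 1979), stabilizes $\dot z=\omega(t)u$ under arbitrary switching.

## 5. Conclusion

For an input gain that switches arbitrarily in a compact convex set, the existence of a stabilizing LTI filter has been shown to be equivalent to a finite rank-one reduction of that set. The reduction gives the structure of the filter and, under Assumptions 1 and 2, a controller with uniform transient bounds. Nonsingularity suffices for one or two inputs. For three or more, a filter may fail to exist or may need arbitrarily high order. The paper does not provide an efficient search for reductions, does not estimate the pole separation in (9), and does not treat time-varying or mode-dependent filters.

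## Appendix A. Proof of Lemma 12

*Construction.* Rotating a site by an orthogonal matrix $U$ replaces $g(R)$ by $g(U^\top RU)$. This preserves the levels of scalar matrices and $g(\infty)$, and a small rotation preserves strict inequalities on compact sets. After duplicating a site if needed, we may therefore assume that there are at least two sites and that the $v_i$ are pairwise nonparallel. For small $\varepsilon>0$, define
$$\Delta_i\triangleq b_iv_i^\top+v_ia_i^\top,\qquad\Omega\triangleq\operatorname{conv}\bigcup_i\{S_i\pm\varepsilon\Delta_i+\varepsilon^2\mathbb I\}.$$

Choose $\bar g\in(0,1)$ larger than every $g_i(\infty)$ and, if $\Gamma$ is given, larger than the supremum of every $g_i$ on $\Gamma$. If $\Gamma$ is not given, put $N=0$ and $Q_0=0$. Otherwise choose $\alpha$ so large that $\Gamma(\alpha)=\alpha\mathbb I$ and
$$\tfrac14(a_i+b_i)^\top S_i^\dagger(\mathbb I+\alpha S_i)^{-1}(a_i+b_i)<1-\bar g\qquad\forall\,i.\tag{A.1}$$
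Subdivide $[0,\alpha]$ finely, and split each increment of $\Gamma$ into positive semidefinite matrices of rank at most one. This gives $R_1,\dots,R_N\ge0$ whose partial sums satisfy
$$Q_0=0,\qquad Q_N=\alpha\mathbb I,\qquad g_i(Q_j)\le\bar g.$$
These data are now fixed. Below, $c,C>0$ and the $O$-constants may change from line to line and from step to step, but they do not depend on $\varepsilon$.

*Inductive estimates.* For each site, with its index omitted, put
$$S^j\triangleq\Phi_{Q_j}(S),\qquad\Delta^j\triangleq(\mathbb I+SQ_j)^{-1}\Delta(\mathbb I+Q_jS)^{-1}.$$
We claim that, for small $\varepsilon$, all pivots in (7) are positive and the following holds. For each $T\in\Omega_j$ there are a probability vector $\lambda$ and a number $\chi\in[-1,1]$ such that, for all $u$ and every site $i$,
$$u^\top Tu\ge c\,u^\top\bar Su-C\varepsilon\|u\|^2,\tag{A.2}$$
$$\|T-S^j-\varepsilon\chi\Delta^j\|\le C(\kappa+\varepsilon^2),\tag{A.3}$$
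$$v^\top Tv\ge c\kappa+\varepsilon^2\big[1-\bar g+(\bar g-g(Q_j))\chi^2\big]-C\varepsilon^3,\tag{A.4}$$
where $\bar S\triangleq\sum_l\lambda_lS_l$ and $\kappa\triangleq1-\lambda_i$.

For $j=0$, write $T=\sum_l(\lambda_lS_l+\varepsilon\chi_l\Delta_l)+\varepsilon^2\mathbb I$ with $|\chi_l|\le\lambda_l$, and let $\chi=\sum_l\chi_l$. Then (A.2) and (A.3) are immediate. Since $v_i^\top\Delta_iv_i=0$ and $v_i^\top S_lv_i>0$ for $l\ne i$, we have $v^\top Tv\ge c\kappa+\varepsilon^2$. This implies (A.4), because $g(0)=0$.

Each estimate is convex in $(T,\lambda,\chi)$, since $\bar g\ge g(Q_j)$. For the induction step it is therefore enough to treat $T'=\Phi_R(T)$, where $R=R_{j+1}$, with the same $\lambda$ and $\chi$. By (A.2), the pivot $1+\operatorname{tr}(RT)$ is at least $1-C\varepsilon$. It is thus positive, and $(\mathbb I+RT)^{-1}$ and $(\mathbb I+TR)^{-1}$ are uniformly bounded.

To obtain (A.2), let $y=Tu$ and $u'=u+Ry$. Then $\|u\|\le C\|u'\|$ and
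$$u'^\top T'u'=u^\top Tu+y^\top Ry,\qquad u'^\top\bar Su'\le2u^\top\bar Su+2\|R\|\,y^\top Ry.$$
These relations give (A.2) for $T'$.

To obtain (A.3), use the identity
$$T'-S^{j+1}=(\mathbb I+S^jR)^{-1}(T-S^j)(\mathbb I+RT)^{-1}.$$
The last factor is $(\mathbb I+RS^j)^{-1}+O(\kappa+\varepsilon)$, and $(\mathbb I+S^jR)^{-1}\Delta^j(\mathbb I+RS^j)^{-1}=\Delta^{j+1}$. This gives (A.3) for $T'$.

To obtain (A.4), note that (A.3) implies
$$Tv=\varepsilon\chi(\mathbb I+SQ_j)^{-1}b+O(\kappa+\varepsilon^2),\qquad v^\top T=\varepsilon\chi\,a^\top(\mathbb I+Q_jS)^{-1}+O(\kappa+\varepsilon^2).$$
Direct multiplication shows that
$$g(Q_{j+1})-g(Q_j)=a^\top(\mathbb I+Q_jS)^{-1}R(\mathbb I+S^jR)^{-1}(\mathbb I+SQ_j)^{-1}b.$$
Substituting in (6),
$$v^\top T'v=v^\top Tv-\varepsilon^2\chi^2\big(g(Q_{j+1})-g(Q_j)\big)+O(\kappa^2+\varepsilon\kappa+\varepsilon^3).$$
This proves (A.4) for $T'$ when $\kappa$ is at most a small fixed $\kappa_0$. If $\kappa>\kappa_0$, then (A.2) for $T'$ gives $v^\top T'v\ge c\kappa-C\varepsilon$. For small $\varepsilon$ this also implies (A.4), with a smaller $c$. The claim follows.

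The two largest entries of $\lambda$ are both at least $c(1-\max_i\lambda_i)$, and $S_i+S_l>0$ for $i\ne l$. Hence $\bar S\ge c(1-\max_i\lambda_i)\mathbb I$. By (A.2), either $T+T^\top>0$ or $\kappa\le C\varepsilon$ for some site. For (a) and (c), only the second case needs attention.

*Property (a).* Let $j=0$ and $\kappa\le C\varepsilon$, so that $T=S+O(\varepsilon)$. All but one of the eigenvalues of $T$ are close to the positive eigenvalues of $S$. The remaining eigenvalue is simple and real. By the second-order perturbation formula, it equals
$$v^\top Tv-v^\top TS^\dagger Tv+O(\varepsilon^3)=v^\top Tv-\varepsilon^2\chi^2g(\infty)+O(\varepsilon\kappa+\varepsilon^3).$$
By (A.4) this is at least $c\kappa+(1-\bar g)\varepsilon^2-C(\varepsilon\kappa+\varepsilon^3)$, which is positive for small $\varepsilon$.

*Property (b).* By compactness, there is $c>0$ such that each $R\in\mathcal K$ has a site with $g(R)\ge1+c$. For small $\varepsilon$ we have $\|R\omega\|\le3/4$ on $\Omega$, so $\det(\mathbb I+R\omega)>0$. Let
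$$T_\pm=\Phi_R(S\pm\varepsilon\Delta+\varepsilon^2\mathbb I),\qquad\bar T=\tfrac12(T_++T_-).$$
By (a), $\det T_+>0$. The first-order terms cancel in $\bar T$, so $\bar T=\Phi_R(S)+O(\varepsilon^2)$. By (6),
$$v^\top\bar Tv=\varepsilon^2(1-g(R))+O(\varepsilon^3).$$
The matrix $\Phi_R(S)$ annihilates $v$. Its adjugate is $d_R\,vv^\top$, where $d_R=\det(S|_{v^\perp})/\det(\mathbb I+RS)\ge c$. Therefore
$$\det\bar T=d_R\,\varepsilon^2(1-g(R))+O(\varepsilon^3)<0$$
for small $\varepsilon$, uniformly on $\mathcal K$. The segment from $T_+$ to $\bar T$ contains a singular matrix.

*Property (c).* Let $j=N$ and $\kappa\le C\varepsilon$. Decompose $(T+T^\top)/2$ along $v^\perp\oplus\mathbb Rv$. By (A.3), its block on $v^\perp$ is $S(\mathbb I+\alpha S)^{-1}+O(\varepsilon)$, which is positive definite. Its off-diagonal block is
$$\tfrac12\varepsilon\chi(\mathbb I+\alpha S)^{-1}(a+b)+O(\kappa+\varepsilon^2).$$
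By (A.4) and (A.1), the Schur complement is at least $c(\kappa+\varepsilon^2)-C(\varepsilon\kappa+\varepsilon^3)$, which is positive for small $\varepsilon$. Thus (8) holds with $K=\mathbb I$. $\square$
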